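# What Soft Labels Are Worth: Statistical and Computational Thresholds for Skeleton Estimation in Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

**Summary:** Samples used to estimate directed acyclic graphs (DAGs) often come from several populations, with membership known only through imperfect labels. We determine what such labels contribute when the populations differ in many edges. Statistically, they contribute nothing: any method that recovers the skeletons from $n$ correctly labeled samples can be converted into one that recovers them from $(1+\epsilon)n$ unlabeled samples. The value of labels is computational, and it has a sharp threshold. Suppose that two populations on $p$ variables differ on order $p$ weak edges of size $\kappa\ge p^{-1/3}$, and that $n$ lies between $\kappa^{-2}$ and $\kappa^{-4}$. Let $q$ be the squared correlation between the soft and true labels. If $n\kappa^4\exp(nq\kappa^2)$ is a positive power of $p$, a fast method recovers every true label. If it is a negative power, then in the worst case no polynomial of degree $p^\delta$ estimates the skeleton better than the empty graph does. We also find the threshold for weaker and for fewer edges. Because $q$ enters through an exponential, rounding soft labels to hard labels can multiply the required sample size by a power of $p$.

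**Keywords:** DAG; Gaussian mixture; Low-degree polynomials; Phase transition; Probabilistic labels

## 1. Introduction

Gene expression studies of cancer usually pool patients from several subtypes, and each subtype may have its own regulatory network. A network is commonly modeled by a DAG. The first object to estimate is its skeleton, which records the adjacent pairs of genes. Subtypes are assigned with error, so an analyst needs to know how accurate the assignments must be.

Most methods for joint graph estimation take the labels as correct (Guo et al., 2011; Danaher et al., 2014; Oates et al., 2016; Chang and Taskin, 2026). Liu, Sun and Liu (2019) instead weight each sample by its estimated class probabilities, called soft labels. Their method, MPenPC, is consistent under a condition on these labels, and soft labels outperform hard labels in their experiments. Another line of work uses no labels (Anandkumar et al., 2012; Hao et al., 2018; Saeed et al., 2020). These results do not say how many samples are lost through imperfect labels, or how much is gained by keeping them soft.

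More is known when two populations differ in a sparse mean vector. That problem has a gap between statistically and computationally sufficient sample sizes (Fan et al., 2018; Löffler et al., 2020; Even et al., 2025), as does mixed sparse regression (Arpino and Venkataramanan, 2023). Two papers on sparse means are closest to ours. Yi et al. (2016) showed, at the level of rates and in a query model, that noisy labels narrow the gap. Azar and Nadler (2024) screen variables with exactly labeled samples and then use the unlabeled ones. They also prove a low-degree lower bound for testing, but their easy and hard regions do not meet.

In this paper, we prove three results for populations that differ in their graphs. First, labels do not lower the sample size needed for skeleton recovery, even by a constant factor. Second, soft labels above an explicit quality can be turned into the true labels in $O(np^2\log p)$ time. Third, low-degree polynomials fail below that same quality. Failure of such polynomials is a standard form of evidence for computational hardness (Kunisky et al., 2019; Schramm and Wein, 2022), although it is not a proof against all efficient algorithms. To our knowledge, matching thresholds of this kind were not previously known for graphs or for sparse means.

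Section 2 describes the model and two procedures, and Section 3 discusses their cost and tuning. Section 4 states the theorems, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2. Methodology

Section 2.1 fixes the notation. Sections 2.2 and 2.3 give procedures without labels and with soft labels, respectively.

### 2.1 Review of Gaussian DAGs and Soft Labels

The observations are independent and identically distributed. Observation $a$ has a label $z_a$, which takes one of $K$ values, and a feature vector $x_a\in\mathbb R^p$. In population $k$,
$$X=\nu^{(k)}+B^{(k)}X+Z,\qquad Z\sim N(0,\Lambda^{(k)}).$$
Here $\Lambda^{(k)}$ is diagonal, and the nonzero entries of $B^{(k)}$ are the edges of a DAG. The DAGs need not share an ordering.

Write $f_k=N(\mu^{(k)},\Sigma^{(k)})$ for the density and $\Omega^{(k)}$ for the precision matrix. Let $N_j^{(k)}$ contain $j$ and all nodes within distance two of $j$ in the $k$-th skeleton. Since $\Omega=(I-B)^T\Lambda^{-1}(I-B)$, row $j$ of $\Omega^{(k)}$ is supported on $N_j^{(k)}$. We compare Gaussian densities by the metric $\rho$, where
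$$\rho^2(f,f')=\|\mu-\mu'\|_2^2+\|\Sigma-\Sigma'\|_F^2 .$$

When discussing soft labels, we take two equally likely populations, named $\pm1$. A *soft label* $w_a$ is the probability that $z_a=1$ given an auxiliary measurement. That measurement is independent of $x_a$ given $z_a$. Put $m_a=2w_a-1$, so that $E(z_a\mid m_a)=m_a$. The *quality* of the label is
$$q=E m_a^2=E(m_az_a).$$
Thus $q=0$ means no labels and $q=1$ means true labels. The *hard label* is $\operatorname{sign}(m_a)$. It is equivalent to the calibrated label $E(z_a\mid\operatorname{sign}m_a)$, whose quality is
$$q_{\rm hard}=q-E\operatorname{Var}(m_a\mid \operatorname{sign}m_a).\tag{1}$$

### 2.2 Estimation of Multiple Skeletons without Labels

Let $\mathcal A$ be any skeleton estimator that uses $n$ labeled observations and treats the population names symmetrically. Suppose that all covariance eigenvalues lie in $[1/M,M]$.

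Fix an integer $L$, and divide $(L+2)\lceil n/L\rceil$ unlabeled observations into $L+2$ equal folds. Each fold in turn is the target. Another fold is used for validation, and $n$ of the remaining observations are used for training.

1. For each of the $K^n$ labelings of the training set, run $\mathcal A$ and fit densities $\hat f_1,\dots,\hat f_K$. The means are the sample means. Row $j$ of a precision matrix is taken from the inverse sample covariance on the estimated set $N_j^{(k)}$. Project the resulting matrix, in Frobenius norm, onto the symmetric matrices with eigenvalues in $[1/M,M]$. Discard labelings for which the fit is undefined.
2. Keep the candidate that maximizes $\sum_a\log\max_k\hat f_k(x_a)$ over the validation fold.
3. Give each target observation the label $\arg\max_k\hat f_k(x_a)$.

Align the names across folds by matching each fitted density to the nearest one, in $\rho$, among those selected for the first fold. Then run $\mathcal A$ with the assigned labels. Ashtiani et al. (2018) used enumeration of labelings to estimate mixture densities. Here it will give exact labels at an arbitrarily small relative cost.

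### 2.3 Estimation of Multiple Skeletons with Soft Labels

A *signed set* $F$ assigns $F_e\in\{0,1,-1\}$ to each pair $e=\{i,j\}$. Let $|F|$ count its nonzero values, and define the score
$$S_F(x)=|F|^{-1/2}\sum_{e=\{i,j\}}F_e\,x_ix_j .$$
Assign each variable to $\mathcal V_1$ or $\mathcal V_2$ by a fair coin, and divide the sample into $\lceil\log p\rceil$ nearly equal folds. For each target fold, reserve one further fold for Step 2 and use the rest in Step 1.

1. *Screen.* For each pair $e\subset\mathcal V_1$, compute $T_e=\sum_a m_ax_{ai}x_{aj}/(\sum_a m_a^2)^{1/2}$. Set $F_e=\operatorname{sign}(T_e)$ if $|T_e|>t\sqrt{\log p}$. Set all other values to zero.
2. *Refine.* On the reserved fold, compute the sample covariance of $S_F(x)$ with $x_ix_j$ for each pair in $\mathcal V_2$. Replace $F$ by the $\lceil s/\log^2p\rceil$ pairs with the largest absolute covariances, together with their signs.
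3. *Relabel.* Label a target observation $+1$ if its score exceeds the midrange of the scores in its fold, and $-1$ otherwise.

Any method for labeled data, including MPenPC, can then be applied.

## 3. Computation and Tuning Parameter Selection

The procedure of Section 2.2 takes time exponential in $n$. That of Section 2.3 takes $O(np^2\log p)$ operations.

The tuning of the latter depends on the size $\kappa$ of the differences between the two DAGs and on a lower bound $s$ for their number. We let $p\to\infty$ with
$$\kappa^2=p^{-\theta+o(1)},\qquad s=p^{\alpha+o(1)},\qquad n\kappa^4=p^{-\gamma+o(1)},\qquad nq\kappa^2=\{y+o(1)\}\log p,\tag{2}$$
where $0<\gamma\le\theta<\alpha\le1$ and $y\ge0$ are fixed. The case $\gamma=\theta$ includes $n\asymp\kappa^{-2}\log p$, the usual sample size for labeled data. Define
$$y^*=\begin{cases}\gamma+2-2\alpha, & 3\gamma\le4\alpha-2,\\[2pt] 2\big(\sqrt{2-\gamma}-\sqrt{\alpha-\gamma}\big)^2, & 3\gamma>4\alpha-2.\end{cases}\tag{3}$$
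We take $t=2\sqrt{y^*}$ in the first case and $t=\sqrt{2(2-\gamma)}$ in the second. Step 2 is omitted when $\gamma=\theta$.

This cutoff can miss most true edges and admit many false ones, because its only purpose is to produce a better label. Cutoffs of this form appear in the work of Donoho and Jin (2009) on classification with rare and weak features.

## 4. Theoretical Properties

The first result allows any fixed $K$, arbitrary means, and edges of any strength. Let $\Delta=\min_{k\ne l}\rho(f_k,f_l)$, and let $n\to\infty$.

**(C1)** The mixing weights are bounded away from zero, and the eigenvalues of each $\Sigma^{(k)}$ lie in $[1/M,M]$ for a fixed $M$.

**(C2)** We have $\max_{j,k}|N_j^{(k)}|=o(n)$ and $n^{-1}\max_k\sum_j|N_j^{(k)}|+\log n=o(\Delta^2)$.

**THEOREM 1 (Labels Are Statistically Free):** *Assume (C1)–(C2), and suppose that $\mathcal A$ recovers all $K$ skeletons from $n$ labeled observations with probability tending to one. For every fixed $L$, the procedure of Section 2.2 recovers all labels and skeletons, up to a permutation of the population names, with probability tending to one.*

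The procedure uses $\{1+2/L+o(1)\}n$ observations. The labeled and unlabeled problems therefore have the same sample size threshold, including its constant.

For example, suppose that degrees are bounded and that any two precision matrices differ by at least $\kappa$ in order $p$ entries. Then (C2) holds once $n\kappa^2\to\infty$ and $p\kappa^2/\log n\to\infty$. Differences in order $p$ edges are also the setting of the simulations of Liu et al. (2019).

We now turn to computation.

**(C3)** There are two equally likely populations, both with mean zero. Each DAG has degree at most $\log p$, coefficients at most $\kappa\log p$ in absolute value, and noise variances in $[1-\kappa,1+\kappa]$. On at least $s$ pairs, the entries of $B+B^T$ in the two populations differ by at least $2\kappa$.

**THEOREM 2 (Efficient Recovery above the Threshold):** *Assume (2) and (C3). If $y>y^*$, the procedure of Section 2.3 recovers every true label with probability tending to one.*

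For the converse, let $s\le p/10$, $P=\lfloor p/2\rfloor$ and $\omega=2s/P$. Define a prior $\Pi$ as follows.

- There are $P$ *source* nodes and $P$ *response* nodes. Any remaining node is isolated.
- Independently, each response $j$ is active with probability $\omega$. An active response has a uniformly chosen source $\pi(j)$ as its parent, and a uniform sign $\varepsilon_j$.
- In population $z$, an active response is $X_j=z\kappa\varepsilon_jX_{\pi(j)}+N(0,1-\kappa^2)$. Nodes without parents are standard normal.

A draw from $\Pi$ satisfies (C3) with probability tending to one, by binomial tail bounds.

**THEOREM 3 (Low-Degree Failure below the Threshold):** *Assume (2) with $y<y^*$, and draw the DAGs from $\Pi$. Let $A$ indicate that a given source and a given response are adjacent. There is $\delta>0$ such that*
$$\inf_f E(f-A)^2=\{1-o(1)\}\,EA .$$
*The infimum is over polynomials of degree at most $p^\delta$ in $x_1,\dots,x_n$, whose coefficients may be arbitrary functions of the soft labels.*

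The risk $EA$ is that of reporting the empty graph.

The threshold (3) has a simple interpretation. Keep a random fraction $n\kappa^4$ of the statistics $T_e$, so that about $p^{2-\gamma}$ remain and about $p^{\alpha-\gamma}$ of them carry signal. Then $y^*$ is the detection boundary of Ingster (1997) and Donoho and Jin (2004) for that many independent normal means.

**COROLLARY 1:** *Assume (2) with $s\asymp p$, $\theta\le2/3$ and $n\kappa^2\ge17\log p$, and draw the DAGs from $\Pi$.*

*(i) Without any labels, the skeleton can be recovered exactly with probability tending to one.*

*(ii) If $n\kappa^4\exp(nq\kappa^2)\ge p^{c}$ for some $c>0$, this can be done in $O(np^2\log p)$ time.*

*(iii) If $n\kappa^4\exp(nq\kappa^2)\le p^{-c}$ for some $c>0$, the conclusion of Theorem 3 holds.*

Without labels, low-degree methods thus need $\kappa^{-4}p^{-o(1)}$ observations, while $17\kappa^{-2}\log p$ suffice statistically. Poor labels can remove this entire gap. For instance, with $\theta=1/2$ and $n=20\kappa^{-2}\log p$, the critical quality is $q=1/40$. Symmetric hard labels that are correct 58% of the time exceed it.

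The corollary also measures the cost of rounding, which by (1) replaces $q$ with $q_{\rm hard}$. Suppose that the auxiliary measurement is $bz_a+N(0,1)$ with $b\to0$, so that $q_{\rm hard}/q\to2/\pi$. Suppose that it is taken on a random subset of given expected size, with $m_a=0$ elsewhere. Then $y$ does not change as unlabeled samples are added. For $0<y<\theta$, the critical sample size, up to a factor $p^{o(1)}$, is
$$\kappa^{-4}p^{-y}\ \text{ with soft labels},\qquad \kappa^{-4}p^{-2y/\pi}\ \text{ with hard labels}.$$

## 5. Conclusion

When populations differ in many edges, their samples contain enough information to identify their own labels. Soft labels determine whether that information can be extracted by low-degree methods, and the dividing line is (3). This gives a quantitative basis for the recommendation of Liu et al. (2019) to keep labels soft. It also suggests using them to start a relabeling procedure, rather than only as fixed weights.

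Theorems 2 and 3 concern two populations, weak edges, and calibrated labels from an auxiliary measurement. The hard case consists of edges that cancel in the pooled covariance, and other configurations can be easier. The computational threshold for $K>2$ remains open, as does hardness beyond low-degree polynomials. The results are asymptotic, and we have not studied finite-sample performance.

## Supplementary Material

### Appendix A. Proof of Theorem 1

Consider Gaussian densities whose covariance eigenvalues lie in $[1/M,M]$. Simultaneous diagonalization in the closed form of the Rényi divergence gives constants $c_1,c_2,\lambda>0$, depending only on $M$, such that
$$\int\sqrt{ff'}\le e^{-c_1\rho^2(f,f')},\qquad \int f\,(f/f')^{\lambda}\le e^{c_2\rho^2(f,f')}.\tag{A.1}$$
Fix a target fold and put $n'=\lceil n/L\rceil$.

*One candidate is accurate.* For the true training labels, $\mathcal A$ returns the true skeletons with probability tending to one. It therefore suffices to analyze the fit that uses the true sets $N_j^{(k)}$.

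On $N_j^{(k)}$, row $j$ of $\Omega^{(k)}$ equals row $j$ of the inverse of the covariance submatrix. By the inverse Wishart moment formulas, its estimate has mean squared error $O(|N_j^{(k)}|/n)$ when the class sizes are of order $n$. The sample means have squared error $O_P(p/n)$. Projection does not increase the Frobenius error, and inversion multiplies it by at most $M^2$. By (C2), this candidate $\hat f^\circ$ satisfies
$$e_n^2:=\max_k\rho^2(f_k,\hat f_k^\circ)=o_P(\Delta^2).$$

*The selected candidate is accurate.* We use the affinity argument of Barron and Cover (1991). Condition on the training data and the validation labels. Sums below run over the validation fold. By the second part of (A.1) and Markov's inequality, with probability at least $1-e^{-n'}$,
$$\sum_a\log\frac{\max_l\hat f^\circ_l(x_a)}{f_{z_a}(x_a)}\ge-\lambda^{-1}n'(c_2e_n^2+1).$$
For every candidate, the first part of (A.1) gives
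$$\int (f_k\max_l\hat f_l)^{1/2}\le K\exp\{-c_1\min_l\rho^2(f_k,\hat f_l)\}.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-n'}$ all candidates satisfy
$$\frac12\sum_a\log\frac{\max_l\hat f_l(x_a)}{f_{z_a}(x_a)}\le(n+n')\log K+n'-c_1\sum_a\min_l\rho^2(f_{z_a},\hat f_l).$$
The selected candidate scores at least as high as $\hat f^\circ$, and each population supplies order $n'$ validation observations. Hence, for each $k$,
$$\min_l\rho^2(f_k,\hat f_l)=O_P(e_n^2+1)=o_P(\Delta^2).$$
By the triangle inequality, we can rename the fitted densities so that $\rho(f_k,\hat f_k)=o_P(\Delta)$ and $\rho(f_k,\hat f_l)\ge\Delta/2$ for $l\ne k$. The alignment across folds is then correct.

*All labels are correct.* Let a target observation $x$ come from $f_k$. If $\hat f_l(x)\ge\hat f_k(x)$ for some $l\ne k$, then
$$\log\frac{\hat f_l(x)}{f_k(x)}\ge-\frac{c_1\Delta^2}{4}\qquad\text{or}\qquad\log\frac{f_k(x)}{\hat f_k(x)}\ge \frac{c_1\Delta^2}{4}.$$
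By (A.1), these events have conditional probabilities at most $e^{-c_1\Delta^2/8}$ and $e^{-\lambda c_1\Delta^2/4+o_P(\Delta^2)}$. Since $\log n=o(\Delta^2)$, a union bound covers all observations in all folds. The final run of $\mathcal A$ thus receives the true labels, up to renaming. ∎

### Appendix B. Proof of Theorem 2

Fix a target fold. Each probability statement below fails with probability $O(p^{-c})$ for some $c>0$, which permits a union bound over the folds.

In both the maximum row sum and the maximum column sum norms, (C3) gives $\|B\|\le\kappa\log^2p$. Expanding $(I-B)^{-1}$ yields
$$\|\Sigma-\Lambda-B-B^T\|\le\kappa^2p^{o(1)},\qquad\|\Sigma-I\|+\|\Omega-I\|\le\kappa p^{o(1)}.\tag{B.1}$$
Put $\Gamma=(\Sigma^{(+)}-\Sigma^{(-)})/2$, and call the pairs in (C3) *differential*. They satisfy $|\Gamma_e|\ge\{1-o(1)\}\kappa$. Also $\sum_e|\Gamma_e|\le\kappa p^{1+o(1)}$.

For a signed set, let $\psi(F)=|F|^{-1/2}\sum_eF_e\Gamma_e$. On an observation independent of $F$,
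$$S_F(x)=\text{constant}+z\,\psi(F)+\xi.\tag{B.2}$$
Given $z$, the term $\xi$ is a centered Gaussian quadratic form with bounded variance. Hence $\|\xi\|_k\le Ck$ for $k\ge2$.

**Step 1.** Define
$$\sigma=\alpha-(t-\sqrt y)_+^2/2,\qquad\tau=2-t^2/2.$$
At $y=y^*$, substitution in either case of (3) gives $t>\sqrt{y^*}$, $\sigma\ge\gamma$ and $2\sigma-\tau=\gamma$. For $y>y^*$, there is therefore $\epsilon>0$ with
$$\min(\sigma,\,2\sigma-\tau)\ge\gamma+5\epsilon.\tag{B.3}$$

Step 1 uses $n_1=\{1-o(1)\}n$ observations, and $n_1q=p^{\theta+o(1)}$. Chebyshev's inequality gives $\sum_am_a^2=\{1+o(1)\}n_1q$. We may therefore normalize $T_e$ by $\sqrt{n_1q}$. This moves the cutoff $t$ by $o(1)$, which does not affect the bounds below, since each counted quantity is monotone in the cutoff.

Now $ET_e=\sqrt{n_1q}\,\Gamma_e$. A summand $m_ax_{ai}x_{aj}$ has second moment $\{1+o(1)\}q$ and $k$-th absolute moment at most $qC^kk!$. Bernstein's inequality gives, for fixed $v>0$,
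$$\Pr\{|T_e-ET_e|>v\sqrt{\log p}\}\le p^{-v^2/2+o(1)}.\tag{B.4}$$

Call a selected pair *good* if $F_e\Gamma_e>\kappa/\log p$. Let $N_+$ count the good pairs and $N_0$ the other selected pairs. A selected pair that is not good must have $|T_e-ET_e|\ge\{t-o(1)\}\sqrt{\log p}$. By (B.4) and Markov's inequality,
$$N_0\le p^{\tau+\epsilon},\qquad\sum_{e:\,F_e\Gamma_e<0}|\Gamma_e|\le\kappa p^{\tau-1+\epsilon}.\tag{B.5}$$

Next we bound $N_+$ from below. The differential pairs form a graph of degree at most $2\log p$, and each row of either precision matrix has $O(\log^2p)$ nonzero entries. We can thus greedily choose $sp^{-o(1)}$ disjoint differential pairs $(i,j)$ whose second nodes have zero precision entries with one another in both populations. At least a fifth of them fall inside $\mathcal V_1$. Retain those.

Condition on the true labels, the soft labels, and all variables except the retained second nodes. The variables $x_{aj}$ at those nodes become independent Gaussians, with variances $v_{aj}=1+o(1)$ and means $\bar x_{aj}$. The retained statistics $T_e$ become independent Gaussians, with means and variances
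$$(n_1q)^{-1/2}\sum_am_ax_{ai}\bar x_{aj},\qquad(n_1q)^{-1}\sum_am_a^2x_{ai}^2v_{aj}.$$
The first expression has expectation $ET_e$. By (B.1), $\bar x_{aj}$ is Gaussian given $z_a$, with standard deviation at most $\kappa p^{o(1)}$. Bernstein's inequality shows that the two expressions equal $ET_e+o(1)$ and $1+o(1)$, uniformly over the retained pairs.

Since $|ET_e|\ge\{\sqrt y-o(1)\}\sqrt{\log p}$, each retained pair is good with conditional probability at least $p^{-(t-\sqrt y)_+^2/2-o(1)}$. Chernoff's bound gives $N_+\ge p^{\sigma-\epsilon}$.

By (B.3) and $\tau\le2$, we have $\sigma-\epsilon>\tau-1+\epsilon$. The wrongly signed pairs in (B.5) are thus negligible, and
$$\sum_eF_e\Gamma_e\ge\frac{\kappa N_+}{2\log p},\qquad\psi(F)^2\ge\frac{\kappa^2N_+^2}{4(N_++N_0)\log^2p}\ge\kappa^2p^{\gamma+\epsilon}.\tag{B.6}$$
If $\gamma=\theta$, then $\psi(F)$ already exceeds a positive power of $p$.

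**Step 2.** Suppose that $\gamma<\theta$. Condition on $F$, regard it as a symmetric matrix, and write $\psi=\psi(F)>0$. For $e=\{i,j\}\subset\mathcal V_2$,
$$\operatorname{Cov}\{S_F(x),x_ix_j\}=\psi\Gamma_e+|F|^{-1/2}E(\Sigma^{(z)}F\Sigma^{(z)})_{ij}.$$
Because $F$ is supported in $\mathcal V_1$, the last term involves only off-diagonal entries of $\Sigma^{(z)}$. By (B.1), its absolute value is at most $|F|^{-1/2}\kappa^2p^{o(1)}$. This is $o(\psi\kappa)$ by the first part of (B.6).

By (B.2) and the Marcinkiewicz–Zygmund inequality with moments of order $\log p$, all sample covariances have error at most $(1+\psi)n^{-1/2}p^{o(1)}$. This is also $o(\psi\kappa)$, because
$$n\psi^2\kappa^2\ge p^{\epsilon-o(1)},\qquad n\kappa^2=p^{\theta-\gamma+o(1)}.$$

The differential pairs contain a matching of size at least $s/(4\log p)$, and at least a fifth of it lies in $\mathcal V_2$. Every pair kept in Step 2 therefore has $F_e\Gamma_e\ge\kappa/2$. The new set has $\psi(F)\ge\kappa\sqrt s/(2\log p)$, which exceeds a positive power of $p$ since $\alpha>\theta$.

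**Step 3.** In (B.2), $|\xi|=O(\log p)$ for all target observations, while $\psi(F)$ exceeds a positive power of $p$. Both populations occur in the fold, so the midrange separates them correctly. ∎

### Appendix C. Proofs of Theorem 3 and Corollary 1

We use the following result, rescaled to noise variance $1/2$.

**LEMMA 1 (Schramm and Wein, 2022, Theorem 2.2):** *Let $(A,S)$ have finite moments of all orders. Let $R=S+Z$, where $Z\sim N(0,I/2)$ is independent of $(A,S)$. Let $k_\beta$ be the joint cumulant of $A$ and the entries of $S$, taken with multiplicities $\beta$. Equivalently, as formal power series,*
$$\sum_\beta k_\beta\, t^\beta/\beta!=E(Ae^{\langle t,S\rangle})\big/E e^{\langle t,S\rangle}.$$
*Then every polynomial $f$ of degree at most $D$ satisfies*
$$\{E f(R)A\}^2\le Ef(R)^2\sum_{|\beta|\le D}2^{|\beta|}k_\beta^2/\beta!.$$

We will split the responses into two parts. The first contains the signal aligned with the soft labels, and we allow arbitrary computation on it. Lemma 1 is applied only to the second. The split is related to the Gaussian cloning of Brennan et al. (2018), and Even et al. (2025) use conditioning to bound cumulants in latent models. The additional point here is to make the two parts uncorrelated in each population, so that their product does not reveal the label.

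#### C.1 Choice of Constants

Set $u=1$ in the first case of (3). In the second case, set
$$u=\frac{\sqrt{\alpha-\gamma}}{\sqrt{2-\gamma}-\sqrt{\alpha-\gamma}}.$$
In both cases $0<u\le1$, and substitution gives
$$\alpha-u(2-\alpha)+u(1+u)y^*/2=\gamma .$$
Define $r=(\omega/P)^u\,p^{u(1+u)y/2}$. Since $\omega/P=p^{\alpha-2+o(1)}$ and $y<y^*$, there is $\epsilon\in(0,\gamma/2)$ such that, for large $p$,
$$P\omega r\le p^{\gamma-2\epsilon},\qquad r\le p^{\gamma-\alpha}.\tag{C.1}$$
Take $\delta=\epsilon/40$ and $D=\lfloor p^\delta\rfloor$, so that $D\kappa^2\to0$. Let $A$ refer to source 1 and response 1. Then $EA=\omega/P$.

By Chebyshev's inequality, $\sum_am_a^2\le nq+\kappa^{-2}$ outside an event $\mathcal E$ of probability $o(1)$. As $A$ is independent of the soft labels,
$$\{E(fA1_{\mathcal E})\}^2\le Ef^2\cdot EA\cdot\Pr(\mathcal E).$$
From now on we fix $m=(m_a)$ outside $\mathcal E$. All bounds are uniform in such $m$.

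#### C.2 Splitting the Data

Write $U_{ai}$ for the sources, $U_i\in\mathbb R^n$ for their columns, and $Y_{aj}$ for the responses. An isolated leftover node is independent noise and may be conditioned on. Put
$$c^2=1-\frac1{\log p},\qquad h_a=\frac{\kappa m_a}{c},\qquad\zeta_a=\frac{\kappa(z_a-m_a)}{\sqrt{(1-c^2)(1-h_a^2)}} .$$
Then
$$\sum_ah_a^2\le\{y+o(1)\}\log p,\qquad E\zeta_a=0,\qquad\zeta_a^2\le5\kappa^2\log p.\tag{C.2}$$

Let $G$ and $G'$ be independent arrays of standard normal variables. For an active response $j$, set $V_{aj}=\varepsilon_jU_{a,\pi(j)}$ and
$$Y'_{aj}=h_aV_{aj}+\sqrt{1-h_a^2}\,G'_{aj},\qquad W_{aj}=\frac{V_{aj}-h_aY'_{aj}}{\sqrt{1-h_a^2}} .$$
For an inactive response, let $Y'_{aj}$ and $W_{aj}$ be new independent standard normals. In both cases, set
$$R_{aj}=\zeta_aW_{aj}+\sqrt{1-\zeta_a^2}\,G_{aj},\qquad Y_{aj}=cY'_{aj}+\sqrt{1-c^2}\,R_{aj}.$$

This reproduces the model. Given the labels and the signed graph, $Y'_{aj}$, $W_{aj}$ and $G_{aj}$ are independent standard normals, so $Y_{aj}$ has variance one. For an active response, $Y_{aj}$ is a linear combination of $V_{aj}$, $G'_{aj}$ and $G_{aj}$. The coefficient of $V_{aj}$ is
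$$ch_a+\zeta_a\sqrt{(1-c^2)(1-h_a^2)}=\kappa z_a.$$
The remainder is independent noise of variance $1-\kappa^2$.

Let $\mathcal F$ be generated by $(U,Y')$. Given $\mathcal F$, the $\zeta_a$ are independent and centered. The columns $W_j$, each taken with the status, parent and sign of response $j$, are independent of one another and of the $\zeta_a$.

A polynomial of degree $D$ in the data is a polynomial of degree at most $D$ in $R$, with $\mathcal F$-measurable coefficients. Since $\zeta_a^2\le1/2$, the array $R$ contains an independent $N(0,I/2)$ summand. Apply Lemma 1 given $\mathcal F$, followed by the Cauchy–Schwarz inequality, to obtain
$$\{E(fA)\}^2\le Ef^2\sum_{|\beta|\le D}2^{|\beta|}Ek_\beta^2.\tag{C.3}$$
Here $\beta\in\mathbb N^{n\times P}$, and the cumulants are conditional on $\mathcal F$.

#### C.3 Posterior Moments

For $b\in\mathbb N^n$, let $H_b$ be the product of the monic Hermite polynomials of degrees $b_1,\dots,b_n$. Define
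$$\eta_j(b)=E\{H_b(W_j)\mid\mathcal F\},\qquad\eta^A(b)=E\{AH_b(W_1)\mid\mathcal F\}.$$

**LEMMA 2:** *Let $b^1,\dots,b^l$ be nonzero multi-indices, and let $b^0$ be arbitrary. In each statement, let $d\le D$ be the total degree of the multi-indices that appear.*

*(i) If $l\ge1$, then $\big\|E\{\prod_{i=1}^l\eta_j(b^i)^2\mid U\}\big\|_D\le D^{10d}\,\omega r$.*

*(ii) If $l\ge0$, then $\big\|E\{\eta^A(b^0)^2\prod_{i=1}^l\eta_1(b^i)^2\mid U\}\big\|_D\le D^{10d}\,(\omega/P)\,r\,p^{o(1)}$.*

*Proof.* Gaussian hypercontractivity gives
$$\|H_b\|_k\le k^{|b|/2}\sqrt{b!}\le D^{2|b|}\qquad(|b|\le D,\ 2\le k\le D^3).\tag{C.4}$$

*One candidate parent.* Let $Q=N(0,I_n)$. For $v\in\mathbb R^n$, let $L_v(y')$ be the density of $\bigotimes_aN(h_av_a,1-h_a^2)$ relative to $Q$. Let $w_v(y')$ have coordinates $(v_a-h_ay'_a)/\sqrt{1-h_a^2}$. Define
$$\chi_b(v)=E_Q|L_vH_b(w_v)|^{1+u}.$$
We claim that, for standard normal $v$,
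$$\|\chi_b(v)\|_D\le D^{4|b|}p^{u(1+u)y/2+o(1)}.\tag{C.5}$$
With $\lambda=uD/(D-1)$, Hölder's inequality under the measure $L_v\,dQ$ gives
$$\chi_b(v)\le\big(E_QL_v^{1+\lambda}\big)^{1-1/D}\big(E_QL_v|H_b(w_v)|^{(1+u)D}\big)^{1/D}.$$
When $v$ is standard normal and $y'\sim L_vQ$, the vector $w_v(y')$ is standard normal. By Jensen's inequality and (C.4), the second factor has $L^{2D}$ norm at most $D^{4|b|}$.

For the first factor, Gaussian integration gives
$$E_QL_v^{1+\lambda}=\prod_a(1-h_a^2)^{-\lambda/2}(1+\lambda h_a^2)^{-1/2}\exp\Big\{\frac{\lambda(1+\lambda)h_a^2v_a^2}{2(1+\lambda h_a^2)}\Big\}.$$
The prefactors multiply to $\exp\{O(\sum_ah_a^4)\}=1+o(1)$. Since $D\max_ah_a^2\to0$, the chi-squared moment generating function bounds the $L^{2D}$ norm of the exponential part by
$$\exp\Big[\{1+o(1)\}\,\lambda(1+\lambda)\sum_ah_a^2/2\Big].$$
Now (C.2) and the Cauchy–Schwarz inequality prove (C.5).

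*Averaging over parents.* Given $U$, the column $Y'_j$ has $Q$-density
$$\bar L=1-\omega+\frac{\omega}{2P}\sum_{i=1}^P(L_{U_i}+L_{-U_i})\ge\frac12 .$$
Let $\Phi_i=\frac12\sum_{\varepsilon=\pm1}L_{\varepsilon U_i}H_b(w_{\varepsilon U_i})$. Bayes' formula gives
$$\eta_j(b)=\frac{\omega}{P\bar L}\sum_i\Phi_i\quad(b\ne0),\qquad\eta^A(b)=\frac{\omega}{P\bar L}\Phi_1,$$
evaluated at $Y'_j$ and $Y'_1$, respectively.

For fixed $y'$, weighting a standard normal $v$ by $L_v(y')$ gives the law $\bigotimes_aN(h_ay'_a,1-h_a^2)$. Under this law $w_v(y')$ is standard normal. For $b\ne0$, the $\Phi_i$ are therefore independent centered random elements of $L^{1+u}(Q)$.

Apply symmetrization, then the Minkowski and Khintchine inequalities, and use $(\sum_i\Phi_i^2)^{(1+u)/2}\le\sum_i|\Phi_i|^{1+u}$. This yields
$$\Big\|E_Q\Big|\sum_i\Phi_i\Big|^{1+u}\Big\|_D\le8D\,\Big\|\sum_iE_Q|\Phi_i|^{1+u}\Big\|_D\le8DP\,\|\chi_b\|_D .$$
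Since $\bar L^{-u}\le2$, (C.5) implies
$$\begin{aligned}
\big\|E\{|\eta_j(b)|^{1+u}\mid U\}\big\|_D&\le D^{4|b|+1}\,\omega r\,p^{o(1)}\qquad(b\ne0),\\
\big\|E\{|\eta^A(b)|^{1+u}\mid U\}\big\|_D&\le D^{4|b|}\,(\omega/P)\,r\,p^{o(1)}.
\end{aligned}\tag{C.6}$$

*Products.* Let $\Xi$ be the product in (i) or (ii). Let $\mathcal B$ be the event that one of its factors has $|\eta(b)|>(2D^2)^{|b|}$. Note that $|\eta^A(0)|\le1$ always.

Each $W_j$ is standard normal, so by Jensen's inequality (C.4) also bounds the norms of the $\eta$'s. Markov's inequality gives $\Pr(\mathcal B)\le D2^{-D^3}$. Hölder's inequality, with at most $D+1$ factors, gives $\|\Xi\|_{2D}\le D^{4d}$. Hence
$$\|E(\Xi1_{\mathcal B}\mid U)\|_D\le D^{4d}\Pr(\mathcal B)^{1/(2D)}\le D^{4d}p^{-10}.$$
This is negligible because $(\omega/P)r\ge p^{-4}$.

Outside $\mathcal B$, we have $\Xi\le(2D^2)^{2d}|\eta|^{1+u}$, where $\eta=\eta_j(b^1)$ in (i) and $\eta=\eta^A(b^0)$ in (ii). Both claims now follow from (C.6). In (i) we use $d\ge1$, and one power of $D$ absorbs the factor $p^{o(1)}$. ∎

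#### C.4 Summing the Cumulants

The ratio of series in Lemma 1 is unchanged if $e^{\langle t,S\rangle}$ is replaced by $e^{\langle t,R\rangle-\|t\|^2/2}$. For one entry,
$$E_G\,e^{tR_{aj}-t^2/2}=\sum_{k\ge0}(t\zeta_a)^kH_k(W_{aj})/k!.$$
Write $\zeta^\beta=\prod_{a,j}\zeta_a^{\beta_{aj}}$, and let $\beta_j$ be column $j$ of $\beta$. The coefficients of $t^\beta/\beta!$ in the denominator and the numerator are then
$$\mu(\beta)=E\zeta^\beta\prod_j\eta_j(\beta_j),\qquad\mu^A(\beta)=E\zeta^\beta\;\eta^A(\beta_1)\prod_{j\ne1}\eta_j(\beta_j).$$

View $\beta$ as a bipartite multigraph between observations and responses, with $d=|\beta|$ distinguishable edges. Expanding the reciprocal of the denominator gives
$$k_\beta=\sum_{l\ge0}(-1)^l\sum_{(C_0,\dots,C_l)}\mu^A(C_0)\mu(C_1)\cdots\mu(C_l).\tag{C.7}$$
The inner sum runs over ordered partitions of the edges in which only $C_0$ may be empty. There are at most $(d+1)^d$ terms in all.

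Suppose that $d\ge1$ and that $\beta$ touches $v_1$ observations and $v_2$ responses. Two facts restrict the $\beta$ with $k_\beta\ne0$.

- The multigraph must be connected and contain response 1, because a joint cumulant of two independent groups vanishes. Thus $v_2-1\le d-v_1$.
- No observation can have degree one, since every term of (C.7) would then contain a factor $E\zeta_a=0$. Thus $d\ge2v_1$.

Given $U$, the columns of $Y'$ are independent. The conditional expectation of a squared term of (C.7) therefore factors over its $v_2\le D$ responses. Hölder's inequality, Lemma 2 and (C.2) give
$$Ek_\beta^2\le(d+1)^{2d}(5\kappa^2\log p)^d\,D^{10d}\,(\omega r)^{v_2-1}\cdot\frac{\omega}{P}\,r\,p^{o(1)}.$$

For given $(d,v_1,v_2)$ there are at most $n^{v_1}P^{v_2-1}D^{2d}$ such multigraphs. There are at most $D^2$ choices of $(v_1,v_2)$. Put $\bar R=p^{\gamma-2\epsilon}\ge1$. By (C.1), the two restrictions above, and $\gamma\le\theta$,
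$$\kappa^{2d}n^{v_1}(P\omega r)^{v_2-1}\le(n\kappa^4\bar R)^{v_1}(\kappa^2\bar R)^{d-2v_1}\le p^{-\epsilon(d-v_1)}\le p^{-\epsilon d/2}.$$
The term $\beta=0$ is $k_0=\eta^A(0)$, which Lemma 2(ii) covers. Altogether,
$$\sum_{|\beta|\le D}2^{|\beta|}Ek_\beta^2\le\frac{\omega}{P}\,r\,p^{o(1)}\sum_{d\ge0}\big(D^{17}p^{-\epsilon/2}\big)^d=o(EA),$$
because $17\delta<\epsilon/2$ and $r\le p^{\gamma-\alpha}$.

Combine this with (C.3), average over $m$, and include the event $\mathcal E$. We obtain $\{E(fA)\}^2\le o(1)\,Ef^2\,EA$, uniformly in $f$. Finally, for $0<Ef^2<\infty$,
$$E(f-A)^2\ge EA-\{E(fA)\}^2/Ef^2,$$
and $f=0$ attains $EA$. This proves Theorem 3. ∎

#### C.5 Proof of Corollary 1

Under $\Pi$, we have $|\Gamma_e|=\kappa$ on edges and $\Gamma_e=0$ on all other pairs. Given the true labels, report the pairs with
$$\Big|n^{-1}\sum_az_ax_{ai}x_{aj}\Big|>\kappa/2.$$
By the bound (B.4) with $m_a=z_a$, this estimator errs with probability at most $p^{2-17/8+o(1)}\to0$.

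A draw from $\Pi$ has $\sum_j|N_j^{(k)}|=O_P(p)$ and, with probability tending to one, $\Delta^2\ge s\kappa^2$. Conditions (C1) and (C2) follow, so Theorem 1 gives (i).

Here $\alpha=1$ and $\gamma\le2/3$, so $y^*=\gamma$. Moreover $n\kappa^4\exp(nq\kappa^2)=p^{y-\gamma+o(1)}$. Part (ii) follows from Theorem 2 and the estimator above, and part (iii) follows from Theorem 3. ∎

## References

- Anandkumar A, Hsu D, Huang F, and Kakade SM (2012). Learning high-dimensional mixtures of graphical models. arXiv:1203.0697.
- Arpino G and Venkataramanan R (2023). Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.
- Ashtiani H, Ben-David S, and Mehrabian A (2018). Sample-efficient learning of mixtures. *AAAI Conference on Artificial Intelligence*.
- Azar E and Nadler B (2024). Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. *Advances in Neural Information Processing Systems*.
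- Barron AR and Cover TM (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37, 1034–1054.
- Brennan M, Bresler G, and Huleihel W (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Conference on Learning Theory*.
- Chang H and Taskin F (2026). Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs. arXiv:2605.15639.
- Danaher P, Wang P, and Witten DM (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. *Journal of the Royal Statistical Society, Series B* 76, 373–397.
- Donoho D and Jin J (2004). Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics* 32, 962–994.
- Donoho D and Jin J (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Philosophical Transactions of the Royal Society A* 367, 4449–4470.
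- Even B, Giraud C, and Verzelen N (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
- Fan J, Liu H, Wang Z, and Yang Z (2018). Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.
- Guo J, Levina E, Michailidis G, and Zhu J (2011). Joint estimation of multiple graphical models. *Biometrika* 98, 1–15.
- Hao B, Sun WW, Liu Y, and Cheng G (2018). Simultaneous clustering and estimation of heterogeneous graphical models. *Journal of Machine Learning Research* 18.
- Ingster YI (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6, 47–69.
- Kunisky D, Wein AS, and Bandeira AS (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.
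- Liu J, Sun W, and Liu Y (2019). Joint skeleton estimation of multiple directed acyclic graphs for heterogeneous population. *Biometrics* 75, 36–47.
- Löffler M, Wein AS, and Bandeira AS (2020). Computationally efficient sparse clustering. arXiv:2005.10817.
- Oates CJ, Smith JQ, Mukherjee S, and Cussens J (2016). Exact estimation of multiple directed acyclic graphs. *Statistics and Computing* 26, 797–811.
- Saeed B, Panigrahi S, and Uhler C (2020). Causal structure discovery from distributions arising from mixtures of DAGs. arXiv:2001.11940.
- Schramm T and Wein AS (2022). Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics* 50, 1833–1858.
- Yi X, Wang Z, Yang Z, Caramanis C, and Liu H (2016). More supervision, less computation: Statistical-computational tradeoffs in weakly supervised learning. *Advances in Neural Information Processing Systems*; arXiv:1907.06257.
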